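\documentclass[12pt,draftclsnofoot,journal,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\Prb}{\mathbb{P}}\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}\newcommand{\Lpl}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}\newcommand{\Nl}{\mathcal{N}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}
\newcommand{\gP}{\gamma_{\mathrm{P}}}\newcommand{\gR}{\gamma_{\mathrm{R}}}
\newcommand{\MP}{M_K^{\mathrm{P}}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Asymptotic Bounds on the Largest Age of Information in a
  Pushout Server with Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy\allowdisplaybreaks
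\maketitle

\begin{abstract}
Jiang and Miyoshi determined the joint distribution of the ages of
information~(AoIs) of $K$ Poisson sources sharing a pushout server.
We ask how far the largest of these AoIs can be reduced, as
$K\to\infty$, if the Poisson sources are replaced by arbitrary
independent stationary ones.
The service times are i.i.d.\ with a common distribution under which
the throughput of Poisson input is bounded.
We prove a lower bound of order $K\log K$ that holds with high
probability for every such input.
When the service times are deterministic or have a log-concave
density, jittered periodic sources attain the bound to first order.
For unit service times, the least possible mean of the largest AoI is
asymptotically $K\log K/(\log2)^2$, against $eK\log K$ for Poisson
sources.
For exponential service times, Poisson sources cannot be beaten to
first order.
Over all the service time distributions considered, the asymptotic
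gain over Poisson sources is at most a factor of $e$, and we construct
distributions and bursty sources whose gain is arbitrarily close
to~$e$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{age of information~(AoI)} of a source is the time since
the generation of its newest delivered packet.
A decision that needs the status of $K$ sources is only as fresh as
the stalest of them, so the largest of the $K$ AoIs is a basic measure
of their joint performance.
Motivated by nonlinear penalties of several AoIs, Jiang and
Miyoshi~\cite{JM} studied the multi-source pushout server, in which
every new packet evicts the packet in service.
They formulated the model for general stationary inputs and solved it
for independent Poisson inputs.

With unit service times, it follows from their results that the best
Poisson sources make the mean of the largest AoI about $eK\log K$.
Sources that take turns keep every AoI at most $K+1$, but taking turns
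needs coordination.
Between these two lie all the ways of generating packets in which the
sources remain independent, such as periodic patterns, bursts and
codes with random phases.
In this paper, we find out how much of the gap they can close when $K$
is large.

\subsection{Related work}

The queueing analysis of the AoI began with~\cite{KYG} and was
extended to multiple sources in~\cite{YK}.
Najm and Telatar~\cite{NT} obtained the mean AoIs in the pushout
server with Poisson sources and a common service time distribution,
and showed that equal rates minimize their sum.
Joint transforms were derived in~\cite{JM} and, for Markovian systems,
in~\cite{AD}.
The largest AoI is one of the penalties for which centralized
scheduling is optimized in~\cite{SUK}, and its mean is computed for a
two-source system in~\cite{RSY}.
Non-Poisson arrivals are treated in~\cite{SU} for a single source and
in~\cite{IM} for a tagged source among background traffic.

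Independent sources that get no feedback are classical on the
collision channel~\cite{MM}.
For the AoI on that channel, see~\cite{CGHS} for lower bounds in terms
of its capacity, and~\cite{Mu,ZLLSZ} for access without feedback.
These works focus on the average AoI, which we do not consider.
We know of no earlier result that gives the optimal constant for the
largest AoI over all independent stationary inputs.

Several of our ideas come from other areas.
The constant $(\log2)^2$ is familiar from Bloom filters~\cite{Bl} and
from group testing, where giving every item nearly the same number of
tests beats Bernoulli designs~\cite{JAS}.
Our periodic sources are the analogue of this, and are close to framed
ALOHA.
In converse bounds for group testing, Aldridge~\cite{Al} and
Coja-Oghlan et al.~\cite{CGHL} use a correlation inequality to find
items all of whose tests are masked by other items.
We follow this plan to find sources all of whose packets are pushed
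out.
Finally, our nested bursts resemble the use of several power levels in
ALOHA~\cite{Me}, with time scales in place of powers.

\subsection{Contribution}

Throughout, the sources are independent and stationary, and the
service times are i.i.d.\ with Laplace transform $\Lpl$ satisfying
$\gP=\sup_{x>0}x\Lpl(x)<\infty$.
Let $M_K$ be the infimum of the mean of the largest AoI over all such
sources, and let $\MP$ be the infimum over Poisson sources.
We will see that $\MP\sim K\log K/\gP$.
Our results are as follows.
\begin{enumerate}
\item For large $K$ and every input, the largest AoI exceeds
  $(K/\gamma_*)(\log K-40\log\log K)$ with high probability, where
  $\gamma_*$ is the value of a variational problem
  (Theorem~\ref{thm:lower}).
  The theorem also covers the $r$th largest AoI.
  It is a statement about the joint distribution, since exponential
  marginal tails on the scale $K$ are compatible with a maximum of
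  order $K$.
\item If the service times are deterministic or have a log-concave
  density, then
  \[
    M_K\sim\frac{K\log K}{\gR},\qquad
    \gR=\sup_{x>0}\,x\log\frac1{1-\Lpl(x)}
  \]
  (Theorem~\ref{thm:logconcave}).
  In this class, the limit of $\MP/M_K$ ranges from $1$ for
  exponential service to $e(\log2)^2\approx1.306$ for deterministic
  service.
\item In general, $\MP/M_K\le e+o(1)$ uniformly in the service time
  distribution, and $e$ cannot be replaced by a smaller number
  (Theorem~\ref{thm:e}).
\end{enumerate}
Two features distinguish the problem from group testing.
First, we cannot choose which packets collide, and we must deal with
arbitrary point processes whose rates have no upper bound.
Second, with random service times a source can gain by sending bursts.
The variational problem accounts for this, and we bound it by two
separate arguments.

\subsection{Organization}

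Section~\ref{sec:general} defines the model and proves the lower
bound.
Section~\ref{sec:inputs} compares the bound with Poisson, periodic and
bursty inputs.
Section~\ref{sec:numerical} lists the constants for some
distributions, and Section~\ref{sec:conclusion} concludes.
The two lemmas on the variational problem are proved in the
appendices.

\section{General independent inputs}\label{sec:general}

Source $k\in\{1,\ldots,K\}$ generates packets at the points of a point
process $\Phi_k$ on $\R$, and $\Phi=\sum_k\Phi_k$.
As in~\cite[Sec.~III-A]{JM}, a packet generated at time $t$ with
service time $S$ is completed at $t+S$ if $\Phi$ has no point in the
open interval $(t,t+S)$, and is lost otherwise.
The AoI $A_k$ at time $0$ is the time since the generation of the last
source~$k$ packet completed by time $0$, and is infinite if there is
no such packet.
We write $A_{(1)}\ge\cdots\ge A_{(K)}$ for the ordered AoIs.
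Logarithms are natural, and $a\wedge b=\min(a,b)$.

\begin{assumption}\label{asm}
\begin{enumerate}
\item The point processes $\Phi_1,\ldots,\Phi_K$ are mutually
  independent, simple and stationary, with positive and finite
  intensities.
\item The service times are independent of these processes and i.i.d.\
  with distribution $F$ on $(0,\infty)$ and Laplace transform $\Lpl$.
\item $\gP=\sup_{x>0}x\Lpl(x)<\infty$.
\end{enumerate}
\end{assumption}

The sources need not be identically distributed or ergodic, and their
distributions may depend on $K$ and $F$.
The last condition excludes only a degenerate case, in which Poisson
sources make $\Exp[A_{(1)}]$ arbitrarily small (see
Proposition~\ref{prp:poisson}).
For given $F$, we define $M_K=\inf\Exp[A_{(1)}]$, the infimum being
taken over all inputs satisfying Assumption~\ref{asm}.

For a simple stationary point process $\xi$ of finite intensity, let
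$g(t)$ be the distance from a point $t\in\xi$ to the next point of
$\xi$.
The \textit{gap measure} of $\xi$ is
$\nu(\cdot)=\Exp[\#\{t\in\xi\cap[0,1):g(t)\in\cdot\}]$.
Campbell's formula and the Palm inversion formula~\cite{BB} give, for
measurable $u,v\ge0$ and $s>0$,
\begin{equation}\label{eq:palm}
  \Exp\sum_{t\in\xi}u(t)\,v(g(t))=\int u\,\dd t\int v\,\dd\nu,
  \qquad
  \Prb\bigl(\xi(0,s)>0\bigr)=\int(s\wedge g)\,\nu(\dd g).
\end{equation}
Put $\phi(p)=-\log(1-p)$.
For a finite measure $\nu$ on $(0,\infty]$, define
\begin{equation}\label{eq:J}
  h_\nu(s)=\int(s\wedge g)\,\nu(\dd g),\quad
  p_\nu(g)=\int_{(0,g]}e^{-h_\nu(s)}F(\dd s),\quad
  J(\nu)=\int\phi(p_\nu(g))\,\nu(\dd g),
\end{equation}
with $J(0)=0$, and let $\gamma_*=\sup_\nu J(\nu)$.
To interpret these, think of $\nu$ as the sum of the gap measures of
many sparse sources.
An interval of length $s$ is then free of their packets with
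probability about $e^{-h_\nu(s)}$.
So a packet whose own source pauses for a time $g$ after it is
completed with probability about $p_\nu(g)$.
Taking $\nu=x\delta_\infty$ and using $\phi(p)\ge p$, we have
\begin{equation}\label{eq:order}
  \gamma_*\ \ge\ \gR:=\sup_{x>0}x\,\phi(\Lpl(x))\ \ge\ \gP.
\end{equation}

\begin{lemma}\label{lem:e}
If $\gP<\infty$, then $\gamma_*\le e\gP$ and $\gR\le e(\log2)^2\gP$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:e}.
\end{IEEEproof}

We use two standard tools.
Harris's inequality~\cite{Ha} states that, for increasing events
$E_1,\ldots,E_m$ determined by independent real random variables,
$\Prb(\bigcap_iE_i)\ge\prod_i\Prb(E_i)$.
Le~Cam's coupling~\cite{LC} states that a point process with at most
one point, present with probability $q$, can be coupled with a Poisson
process of the same mean measure so that the two differ with
probability at most $q^2$.

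\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ such that, under
Assumption~\ref{asm}, for all $K\ge K_0$ and $1\le r\le K$,
\[
  \Prb\biggl(A_{(r)}>\frac K{\gamma_*}
    \Bigl(\log\frac Kr-40\log\log K\Bigr)\biggr)
  \ge1-\frac5{\log K}.
\]
\end{theorem}

\begin{IEEEproof}
Choose the unit of time so that $e\gP=1$.
Since $\Lpl(1/s)\ge F(s)/e$, we then have $F(s)\le s$ for all $s>0$.
Put
\[
  \Lambda=\log K,\quad \epsilon=\Lambda^{-1},\quad
  \eta=\Lambda^3/K,\quad \kappa=\Lambda^6,\quad \beta=\Lambda^{-18},
  \quad T=\frac K{\gamma_*}\Bigl(\log\frac Kr-40\log\Lambda\Bigr).
\]
We may assume $T>0$, and \eqref{eq:order} gives $T\le eK\Lambda$.
All inequalities below hold once $K$ exceeds an absolute constant.
Let $W=[-T,0)$.
If no source~$k$ packet generated in $W$ with service time at most $T$
is completed, then $A_k>T$.

\textit{Step 1: Discarding long service times.}
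By \eqref{eq:palm}, $q_k(s)=\Prb(\Phi_k(0,s)>0)$ is continuous and
nondecreasing, and vanishes at $0$.
Let $s_k=\max\{s\in[0,T]:q_k(s)\le\eta\}$ and relabel the sources so
that $s_1\le\cdots\le s_K$.
Put $b=\lceil\epsilon K\rceil$, $\sigma=s_b$ and
$\Nl=\{b+1,\ldots,K\}$.
Then $q_k(\sigma)\le\eta$ for $k\in\Nl$.
If $\sigma<T$, we also have $q_j(\sigma)\ge\eta$ for $j\le b$.

Consider the packets of a source $k\in\Nl$ that are generated in $W$
and have service times in $(\sigma,T]$.
By \eqref{eq:palm} and $F(g\wedge T)\le g\wedge T$, the expected
number of them that are not pushed out by source $k$ itself is at most
$Tq_k(T)\le T$.
Each escapes the sources $1,\ldots,b$ with probability at most
$(1-\eta)^b\le e^{-\Lambda^2}$.
Hence, outside an event of probability at most $KTe^{-\Lambda^2}$, no
such packet of any source in $\Nl$ is completed.
From now on, all sources considered belong to $\Nl$.

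\textit{Step 2: Thinning the sources.}
For a point configuration $\xi$ and a bounded interval $I$, let
$Y(\xi,I)$ be the Lebesgue measure of
$\bigcup_{t\in\xi\cap I}(t-\sigma,t)$.
This quantity is increasing in $\xi$ and $I$, and satisfies
\[
  \sum_{t\in\xi\cap I}g(t)\wedge\sigma\le Y(\xi,I),\qquad
  \Exp[Y(\Phi_k,I)]\le(|I|+\sigma)\eta.
\]
Obtain $\tilde\Phi_k$ from $\Phi_k$ by deleting every point $t$ with
$Y(\Phi_k,[t-2T,t+2T])>\kappa$.
The processes $\tilde\Phi_k$ are independent and stationary, and
always satisfy
\begin{equation}\label{eq:footprint}
  Y(\tilde\Phi_k,[-T,T])\le\kappa.
\end{equation}
Call source $k$ \textit{intact} if none of its points in $W$ is
deleted.
This holds if $Y(\Phi_k,[-3T,2T])\le\kappa$, so by Markov's inequality
it fails with probability at most $6T\eta/\kappa\le\epsilon$.
Let $\tilde\nu_k$, $\tilde q_k$ and $\tilde g$ refer to
$\tilde\Phi_k$, and put $\nu=\sum_{k\in\Nl}\tilde\nu_k$.
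Then $h:=h_\nu=\sum_{k\in\Nl}\tilde q_k$ and
$\tilde q_k(\sigma)\le\eta$.

A \textit{candidate} of source $k$ is an interval $(t,t+S)$, where
$t\in\tilde\Phi_k\cap W$ and the service time of this packet satisfies
$S\le\tilde g(t)\wedge\sigma$.
Source $j\ne k$ \textit{hits} the candidate if $\tilde\Phi_j$ has a
point in it.
Outside the exceptional event of Step~1, an intact source $k$ has
$A_k>T$ whenever all its candidates are hit.

Given $\Phi_k$, the number $m_k$ of candidates is a sum of independent
indicators with mean $\sum_tF(\tilde g(t)\wedge\sigma)\le\kappa$,
by~\eqref{eq:footprint}.
Chernoff's bound gives $\Prb(m_k>6\kappa)\le2^{-6\kappa}$.
Also, given $\tilde\Phi_j$, a candidate of source $l\ne j$ can be hit
by $j$ only if it starts in a fixed set of measure at most $\kappa$,
again by~\eqref{eq:footprint}.
By \eqref{eq:palm}, the candidates of $l$ have intensity
$\int F(g\wedge\sigma)\,\tilde\nu_l(\dd g)\le\eta$.
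Therefore,
\begin{equation}\label{eq:cross}
  \Prb\bigl(j\text{ hits some candidate of }l\bigm|\tilde\Phi_j\bigr)
  \le\kappa\eta.
\end{equation}

\textit{Step 3: Private hits.}
Tag each source in $\Nl$ independently with probability $\beta$.
Let $\G$ be the $\sigma$-field generated by the tags and by the
generation and service times of the tagged sources.
For a tagged $k$ and an untagged $j$, let $H_{j,k}$ be the set of
candidates of $k$ hit by $j$, provided that $j$ hits no candidate of
another tagged source, and let $H_{j,k}=\emptyset$ otherwise.
For a candidate $I$ of $k$, put
\[
  x(I)=\sum_{j\text{ untagged}}\Prb(I\in H_{j,k}\mid\G).
\]
Then $0\le x(I)\le h(|I|)-\tilde q_k(|I|)$.
Condition on the event that $k$ is tagged and on its generation and
service times.
By \eqref{eq:cross}, the conditional mean of
$h(|I|)-\tilde q_k(|I|)-x(I)$ is at most
$(\beta+K\beta\kappa\eta)\,h(|I|)\le2\beta\Lambda^9h(|I|)$.
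Let $G_k\in\G$ be the event that $k$ is tagged and
\begin{equation}\label{eq:good}
  x(I)\ge(1-\epsilon)\,h(|I|)-\eta
  \quad\text{for every candidate $I$ of $k$}.
\end{equation}
If $m_k\le6\kappa$, Markov's inequality and the union bound show that
$G_k$ fails with conditional probability at most
$6\kappa\cdot2\beta\Lambda^9/\epsilon\le\epsilon$.
Define
\[
  Z_k=\ind{\{k\text{ is tagged and intact},\ m_k\le6\kappa\}}
      \prod_I\bigl(1-e^{-(1-\epsilon)h(|I|)}\bigr),
\]
where the product is over the candidates of $k$.
The variables $Z_k$ are independent and lie in $[0,1]$, and we have
just shown that
\begin{equation}\label{eq:bad}
  \Exp[Z_k\ind{G_k^c}]\le\epsilon\,\Exp[Z_k].
\end{equation}

\textit{Step 4: Blocking one source.}
Let $X_k$ be the indicator that $k$ is tagged and intact and that
$\bigcup_jH_{j,k}$ contains all its candidates.
We claim that
\begin{equation}\label{eq:pi}
  \pi_k:=\Exp[X_k\mid\G]\ge Z_k\ind{G_k}-\Lambda^{19}/K.
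\end{equation}
It suffices to consider a tagged and intact $k$ with $m_k\le6\kappa$,
on the event $G_k$.
Given $\G$, the sets $H_{j,k}$ are independent over $j$, and each is
nonempty with probability at most $m_k\eta$.
For nonempty sets $H$ of candidates, replace the indicators of
$\{H_{j,k}=H\}$ by independent Poisson variables with the same means.
By Le~Cam's coupling, this changes any probability by at most
$K(m_k\eta)^2$.
After the replacement, the event that $I$ is covered is increasing and
has probability $1-e^{-x(I)}$.
Harris's inequality and \eqref{eq:good} thus give
\[
  \pi_k\ge\prod_I\bigl(1-e^{-x(I)}\bigr)-K(m_k\eta)^2
       \ge Z_k-m_k\eta-K(m_k\eta)^2.
\]
The two error terms add up to at most
$(6\Lambda^9+36\Lambda^{18})/K$, which proves \eqref{eq:pi}.

\textit{Step 5: The mean of $\sum_kZ_k$.}
Write $p=p_{(1-\epsilon)\nu}$ and
$R_k=\sum_{t\in\tilde\Phi_k\cap W}\phi(p(\tilde g(t)))$.
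Given $\Phi_k$, the product in the definition of $Z_k$ has mean
$\prod_t\bigl(1-p(\tilde g(t)\wedge\sigma)\bigr)\ge e^{-R_k}$.
By \eqref{eq:palm},
\[
  \sum_{k\in\Nl}\Exp[R_k]=\frac{T\,J((1-\epsilon)\nu)}{1-\epsilon}
  \le\frac{T\gamma_*}{1-\epsilon}.
\]
The expected number $n$ of intact sources is at least
$(1-3\epsilon)K$.
Apply Jensen's inequality jointly to the expectation and the sum over
$k$.
Since $T\gamma_*/K\le\Lambda$, we obtain
\[
  \sum_{k\in\Nl}\Exp\bigl[\ind{\{k\text{ intact}\}}e^{-R_k}\bigr]
  \ge n\exp\Bigl(-\frac{T\gamma_*}{(1-\epsilon)n}\Bigr)
  \ge\frac K2\exp\Bigl(-\frac{T\gamma_*}K-5\Bigr)
  \ge\frac{r\Lambda^{40}}{300}.
\]
Consequently,
$\mu:=\sum_k\Exp[Z_k]\ge\beta\,(r\Lambda^{40}/300-K2^{-6\kappa})
\ge r\Lambda^{21}$.

\textit{Step 6: Blocking many sources.}
By Chebyshev's inequality, $\sum_kZ_k\ge\mu/2$ except with probability
$4/\mu$.
By \eqref{eq:bad}, $\sum_kZ_k\ind{G_k^c}\le\mu/4$ except with
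probability $4\epsilon$.
When both hold, \eqref{eq:pi} gives $\sum_k\pi_k\ge\mu/8$.

Given $\G$, the variables $X_k$ and $X_l$ have nonpositive covariance
for $k\ne l$, by the following balls-and-bins argument
(cf.~\cite{DR}).
For each $j$, at most one of $H_{j,k}$ and $H_{j,l}$ is nonempty.
So, for increasing functions $u$ and $v$, the nonnegative variables
$u(H_{j,k})-u(\emptyset)$ and $v(H_{j,l})-v(\emptyset)$ have product
zero, and hence nonpositive covariance.
The pairs $(H_{j,k},H_{j,l})$ are independent over $j$, and $X_k$ and
$X_l$ are increasing in their first and second components,
respectively.
Making the two components independent, for one $j$ at a time, can
therefore only increase $\Exp[X_kX_l\mid\G]$, and it ends with the
value $\pi_k\pi_l$.

The conditional variance of $\sum_kX_k$ is thus at most
$\sum_k\pi_k$.
On $\{\sum_k\pi_k\ge\mu/8\}$, Chebyshev's inequality gives
$\sum_kX_k\ge\mu/16\ge r$ except with conditional probability
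$32/\mu$.
Altogether, at least $r$ of the AoIs exceed $T$, except with
probability $KTe^{-\Lambda^2}+4\epsilon+36/\mu\le5\epsilon$.
\end{IEEEproof}

Taking $r=1$ and enlarging $K_0$ if necessary, we obtain a bound on
the mean.

\begin{corollary}\label{cor:mean}
If $\gP<\infty$ and $K\ge K_0$, then
$M_K\ge(K/\gamma_*)(\log K-41\log\log K)$.
\end{corollary}

\begin{remark}
Independence of the sources cannot be dropped.
With service times equal to $d$, a round-robin input with a uniform
random phase is stationary and has $A_{(1)}\le(K+1)d$.
We have not optimized the constant $40$, and the theorem is meant as
an asymptotic statement: its bound is positive only for extremely
large $K$.
\end{remark}

\section{Application to Poisson, periodic and bursty inputs}\label{sec:inputs}

We first compute the Poisson benchmark and analyze a family of
non-Poisson inputs.
We then use this family to show that Theorem~\ref{thm:lower} is sharp
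in two senses.

\subsection{Poisson inputs}

Let $\MP$ denote the infimum of $\Exp[A_{(1)}]$ over independent
homogeneous Poisson sources.
The following is a direct consequence of the known mean AoI.

\begin{proposition}\label{prp:poisson}
For every $F$ on $(0,\infty)$, we have
$\MP=(K/\gP)\sum_{i=1}^K1/i$, which is read as $0$ if $\gP=\infty$.
\end{proposition}

\begin{IEEEproof}
Let the rates be $\lambda_k$, with sum $\lambda$, and put
$a_k=\lambda_k\Lpl(\lambda)$.
By~\cite[Sec.~III-B]{JM} (see also~\cite{NT}), $\Exp[A_k]=1/a_k$.
For a nonempty set $H$ of sources, $\min_{k\in H}A_k$ is the AoI of
the Poisson source obtained by merging them, so its mean is
$1/\sum_{k\in H}a_k$.
Independent exponential variables with rates $a_k$ have minima with
the same means.
The maximum is a linear combination of these minima by
inclusion--exclusion, so
\[
  \Exp[A_{(1)}]=\int_0^\infty\Bigl(1-\prod_k(1-e^{-a_kt})\Bigr)\dd t.
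\]
Since $\log(1-e^{-at})$ is concave in $a$, equal rates are optimal for
fixed $\lambda$.
They give the value $K\sum_{i=1}^Ki^{-1}/(\lambda\Lpl(\lambda))$, and
it remains to optimize $\lambda$.
\end{IEEEproof}

\subsection{Jittered periodic inputs}

Let $Q$ be a probability distribution on finitely many nonempty finite
subsets of an interval $[0,\ell]$.
A \textit{burst} started at time $u$ consists of packets generated at
the times $u+B$, where $B$ is drawn from $Q$.
For $\lambda>0$, let $\pi=\pi(Q,\lambda)\in(0,1)$ be the probability
that at least one packet of a burst started at time $0$ is completed,
when independent bursts are also started at the points of a Poisson
process of rate $\lambda$.
For bursts of a single packet, $\pi=\Lpl(\lambda)$.

Put $\tau=K/\lambda$.
In the \textit{jittered periodic input}, source $k$ starts a burst at
$\theta_k+n\tau+u_{k,n}$ for each $n\in\Z$.
The phases $\theta_k$ are uniform on $[0,\tau)$, the jitters $u_{k,n}$
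are uniform on $[0,\tau/4]$, and all phases, jitters and bursts are
independent.
For large $K$, these sources are simple, stationary and i.i.d.

\begin{proposition}\label{prp:burst}
Fix $F$, $Q$ and $\lambda$.
As $K\to\infty$, the jittered periodic input satisfies, uniformly in
$1\le r\le K$,
\[
  \Exp[A_{(r)}]\le\frac K{\lambda\,\phi(\pi)}\log\frac Kr+O(K).
\]
\end{proposition}

\begin{IEEEproof}
Put $\sigma=(\log K)^2$, and call a burst \textit{good} if one of its
packets has service time at most $\sigma$ and is completed.
Whether a burst started at $u$ is good depends only on that burst, its
service times, and the bursts started in $I_u=[u-\ell,u+\ell+\sigma]$.
Fix the phases $\theta=(\theta_1,\ldots,\theta_K)$ and a source $k$.
For large $K$, the ranges covered by $I_u$ for different bursts of $k$
are more than $\tau/4$ apart.
No burst of any source can then affect two of them, so the bursts of
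$k$ are good independently of each other.
If every burst is good with probability at least $y$ given $\theta$,
then $\Prb(A_k>t\mid\theta)\le(1-y)^{t/\tau-2}$ for every $k$.
Markov's inequality for the number of AoIs above $t$ yields
\begin{equation}\label{eq:upper}
  \Exp[A_{(r)}\mid\theta]
  \le\int_0^\infty1\wedge\Bigl(\frac Kr(1-y)^{t/\tau-2}\Bigr)\dd t
  =\tau\Bigl(2+\frac{1+\log(K/r)}{\phi(y)}\Bigr).
\end{equation}

Given $\theta$, each other source starts at most one burst in $I_u$,
with density at most $4/\tau$.
Choose $s_0$ with $F(s_0)>0$.
Considering only the last packet of a burst, we may take for all
$\theta$
\[
  y=F(s_0)\bigl(1-4(2\ell+s_0)/\tau\bigr)^K,
\]
which is bounded away from $0$ for large $K$.
Thus $\Exp[A_{(r)}\mid\theta]=O(K\log K)$ uniformly in $\theta$.

The total density of starts at time $t$ is $4/\tau$ times the number
of phases in an arc of length $\tau/4$.
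The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Ma} says that the
empirical distribution function of $K$ i.i.d.\ samples deviates from
the true one by more than $z$ with probability at most $2e^{-2Kz^2}$.
Hence the density is everywhere at most $\lambda(1+K^{-1/4})$, except
on a set of phases of probability at most $2e^{-\sqrt K/32}$.
This set contributes $o(1)$ to $\Exp[A_{(r)}]$.

For the other phases, we bound the probability of being good in four
steps.
Replacing the starts in $I_u$ by a Poisson process costs
$O(K|I_u|^2/\tau^2)$, by Le~Cam's coupling.
Raising its intensity to $\lambda(1+K^{-1/4})$ only makes the burst
less likely to be good.
Lowering the intensity to $\lambda$ costs at most
$\lambda|I_u|K^{-1/4}$.
Finally, removing the restriction to service times at most $\sigma$
costs $O(e^{-\lambda(\sigma-\ell)})$.
So we may take $y=\pi-O(K^{-1/5})$ in \eqref{eq:upper}, and the claim
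follows.
\end{IEEEproof}

\subsection{Log-concave service times}

Single-packet bursts achieve the constant $\gR$ in
Proposition~\ref{prp:burst}, in the limit over $\lambda$.
The next lemma shows that this meets the lower bound for a large class
of distributions.

\begin{lemma}\label{lem:logconcave}
If $F$ is deterministic or has a log-concave density, then
$\gP<\infty$ and $\gamma_*=\gR$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:logconcave}.
\end{IEEEproof}

\begin{theorem}\label{thm:logconcave}
Let $F$ be deterministic or have a log-concave density, and let
$K\to\infty$.
\begin{enumerate}
\item If $1\le r\le K^c$ for a fixed $c<1$, the infimum of
  $\Exp[A_{(r)}]$ over all inputs satisfying Assumption~\ref{asm} is
  $(1+o(1))(K/\gR)\log(K/r)$.
  It is approached by jittered periodic sources that send single
  packets.
\item The ratio $\MP/M_K$ converges to $\gR/\gP\in[1,e(\log2)^2]$.
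  The limit is $1$ for exponential service times and $e(\log2)^2$ for
  deterministic ones.
\item If the service times are equal to $d$, then
  \[
    M_K=\frac{dK}{(\log2)^2}\bigl(\log K+O(\log\log K)\bigr).
  \]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The lower bound follows from Theorem~\ref{thm:lower} and
Lemma~\ref{lem:logconcave}.
For the upper bound, apply Proposition~\ref{prp:burst} with single
packets and with $\lambda\phi(\Lpl(\lambda))$ arbitrarily close
to~$\gR$.

2) The convergence follows from 1) and Proposition~\ref{prp:poisson},
and the range from \eqref{eq:order} and Lemma~\ref{lem:e}.
For exponential service with rate $\mu$, both
$x\Lpl(x)=x\mu/(x+\mu)$ and $x\phi(\Lpl(x))=x\log(1+\mu/x)$ have
supremum $\mu$.
For service time $d$, we have $\gP=1/(ed)$ and
\begin{equation}\label{eq:bloom}
  d\,\gR=\max_{0<y<1}\,\log y\,\log(1-y)=(\log2)^2.
\end{equation}

3) The maximum in \eqref{eq:bloom} is attained at $y=1/2$.
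Use Corollary~\ref{cor:mean}, and Proposition~\ref{prp:burst} with
$\lambda=(\log2)/d$.
\end{IEEEproof}

\begin{remark}
The theorem covers the gamma distributions with shape parameter
$\alpha\ge1$.
Those with $\alpha<1$ have $\gP=\infty$, so that $M_K=\MP=0$.
Thus the first-order behavior of $M_K$ is now known for all the
deterministic and gamma distributions examined
in~\cite[Sec.~III-C]{JM}.
\end{remark}

\subsection{The largest possible gain over Poisson inputs}

Without log-concavity, bursts can do much better than single packets.
The idea of the construction is to let each type of burst exploit
service times of its own scale, in the time left free by the denser
types.

\begin{theorem}\label{thm:e}
\begin{enumerate}
\item Uniformly over all $F$ with $\gP<\infty$,
  \[
    \frac{\MP}{M_K}\le e+O\Bigl(\frac{\log\log K}{\log K}\Bigr).
  \]
\item For every $\varepsilon>0$, there is a finitely supported $F$ on
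  $(0,\infty)$ such that
  $\liminf_{K\to\infty}\MP/M_K\ge e-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Combine Corollary~\ref{cor:mean}, Lemma~\ref{lem:e} and
Proposition~\ref{prp:poisson}.

2) For an integer $n\ge2$, put $\delta=n^{-4}$, $a=n^{-1/2}$ and
$t_i=\delta^{i+1}$, $i=1,\ldots,n$.
Let $F$ give mass $t_i$ to the point $t_i$ for each $i$, and the
remaining mass to the point $1/\delta$.
For any $x>0$, at most one of the numbers $xt_i$ lies in
$[\sqrt\delta,1/\sqrt\delta)$.
Outside this interval, $ye^{-y}\le\sqrt\delta$.
Hence
\begin{equation}\label{eq:gPexample}
  \gP\le\sup_{x>0}\Bigl(\sum_{i=1}^nxt_ie^{-xt_i}+xe^{-x/\delta}\Bigr)
  \le\frac1e+n\sqrt\delta+\delta.
\end{equation}

A burst of type $i$ is the set $\{0,t_i,2t_i,\ldots,\delta-t_i\}$,
which has $\delta^{-i}$ points.
Let $Q$ be uniform on the $n$ types and let $\lambda=na/\delta$, so
that each type is started at rate $a/\delta$.
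Consider a packet in a burst of type $i$ whose service time is $t_i$.
Its own burst does not push it out.
The start times from which a burst of type $j$ pushes it out form a
set of measure at most $\delta+t_i\le\delta(1+\delta)$ if $j\ge i$,
and at most $\delta^{-j}t_i\le\delta^2$ if $j<i$.
The packet is therefore completed with probability at least
$e^{-(n-i+1)a-na\delta}$.

A burst of type $i$ contains exactly one packet with service time
$t_i$ with probability
$\delta(1-t_i)^{\delta^{-i}-1}\ge\delta(1-\delta)$.
Averaging over the types, we obtain
\[
  \lambda\,\phi(\pi)\ge\lambda\pi
  \ge(1-\delta)\,e^{-na\delta}\sum_{i=1}^nae^{-ia}.
\]
As $n\to\infty$, the right-hand side tends to $1$, while the bound in
\eqref{eq:gPexample} tends to $1/e$.
For each fixed $n$, Propositions~\ref{prp:poisson} and~\ref{prp:burst}
give $\liminf_K\MP/M_K\ge\lambda\phi(\pi)/\gP$.
It remains to take $n$ large.
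\end{IEEEproof}

\begin{remark}
Since $\gR\le e(\log2)^2\gP$ for every $F$, this example also shows
that Theorem~\ref{thm:logconcave} is false without a condition on the
shape of $F$.
\end{remark}

\section{Numerical examples}\label{sec:numerical}

Table~\ref{tab} lists the coefficients of $K\log K$ in $\MP$ and $M_K$
for several distributions covered by Theorem~\ref{thm:logconcave}.
The entries are rounded values of the one-dimensional suprema defining
$\gP$ and $\gR$.
Among the gamma distributions listed, the gain grows as the service
times become more regular.
For unit service times, the best Poisson sources have total rate $1$
and deliver a fraction $1/e$ of their packets.
The asymptotically optimal sources have total rate $\log2$ and deliver
one half.
They accept a lower throughput in order to make long runs of losses
rarer.

\begin{table}[!t]
\centering
\caption{Coefficients of $K\log K$ for service times with mean one}
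\label{tab}
\begin{tabular}{lccc}
\hline
Service time distribution & Best Poisson, $1/\gP$ & Best independent, $1/\gR$ & Gain\\
\hline
Exponential          & 1.00 & 1.00 & 1.00\\
Uniform on $[0,2]$   & 2.00 & 1.75 & 1.14\\
Gamma, shape 2       & 2.00 & 1.68 & 1.19\\
Gamma, shape 5       & 2.44 & 1.93 & 1.26\\
Deterministic        & 2.72 & 2.08 & 1.31\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For a pushout server with a common service time distribution and
$\gP<\infty$, we have shown that independent stationary sources cannot
keep the largest AoI below order $K\log K$.
We have found the exact leading constant for deterministic and
log-concave service times, and have shown that $e$ is the supremum of
the asymptotic gain over Poisson sources.
For other distributions, we have only located $M_K/(K\log K)$
asymptotically between $1/\gamma_*$ and $1/\gR$.
Its exact value there, the second-order term, and the case of
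source-dependent service times remain open.

\appendices
\section{Proof of Lemma~\ref{lem:e}}\label{app:e}

Choose the unit of time so that $e\gP=1$.
Then $\Lpl(x)\le1/(ex)$ for all $x>0$.
By Jensen's inequality, also
\begin{equation}\label{eq:small}
  \Lpl(x)\le\Lpl(1)^x\le e^{-x},\qquad 0<x\le1.
\end{equation}
Hence $x\phi(\Lpl(x))\le x\phi(e^{-x})\le(\log2)^2$ for $x\le1$,
by~\eqref{eq:bloom}.
For $x\ge1$, we have
$x\phi(\Lpl(x))\le x\phi(1/(ex))\le\phi(1/e)\le(\log2)^2$, because
$\phi(p)/p$ is increasing.
This proves the bound on $\gR$.

We now show that $J(\nu)\le1$.
Let $\nu^{(n)}$ be the image of $\nu$ under
$g\mapsto g_n=(2^{-n}\lceil2^ng\rceil)\wedge n$.
Dominated convergence gives $p_{\nu^{(n)}}(g_n)\to p_\nu(g)$ for every
$g\in(0,\infty]$, so $J(\nu)\le\liminf_nJ(\nu^{(n)})$ by Fatou's
lemma.
We may therefore assume that $\nu$ is nonzero and has finite support
in $(0,\infty)$.

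Build up $\nu$ by adding its mass continuously, from the largest atom
to the smallest.
Let $\nu_x$ be the measure obtained when the total mass is $x$, and
write $h_x=h_{\nu_x}$, $p_x=p_{\nu_x}$ and $j(x)=J(\nu_x)$.
The function $j$ is continuous and piecewise smooth for $x>0$.
For small $x$, we have $j(x)\le x\phi(e^{-x})$, so $j(0+)=0$.

Suppose that mass is currently being added at $g$.
Then $\nu_x$ is supported on $[g,\infty)$, so $h_x(s)=xs$ for
$s\le g$.
Define $p$ and $\bar s\in(0,g]$ by
\[
  p=p_x(g)=\int_{(0,g]}e^{-xs}F(\dd s),\qquad
  p\,\bar s=\int_{(0,g]}s\,e^{-xs}F(\dd s),
\]
with $\bar s=g$ if $p=0$.
Since $\partial_xh_x(s)=s\wedge g$, we have
$\partial_xp_x(g')=-p\bar s-g\,(p_x(g')-p)$ for $g'\ge g$.
Thus
\[
  j'(x)=\phi(p)-\int\phi'(p_x(g'))
        \bigl[p\bar s+g\,(p_x(g')-p)\bigr]\,\nu_x(\dd g').
\]
For $y\ge p$, convexity gives $p\,\phi'(y)\ge\phi(p)$ and
$(y-p)\phi'(y)\ge\phi(y)-\phi(p)\ge0$.
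Using also $g\ge\bar s$, we see that the integrand is at least
$\bar s\,\phi(p_x(g'))$.
Therefore,
\begin{equation}\label{eq:ode}
  j'(x)\le\phi(p)-\bar s\,j(x).
\end{equation}

We use the inequality $ze^{-z/2}\le1-e^{-z}$, $z\ge0$, in two ranges
of $x$.
For $x\le1/2$, \eqref{eq:small} and \eqref{eq:ode} give
$j'(x)\le\phi(e^{-x})\le x/2-\log x$.
Hence
\[
  j(x)\le\frac1{16}+\frac{1+\log2}2<1,\qquad x\le\frac12.
\]
For $x\ge1/2$, apply Jensen's inequality to the measure
$e^{-xs}F(\dd s)$ on $(0,g]$ to obtain
\[
  \frac{\bar s}e\ge\Lpl(1/\bar s)\ge p\,e^{-(1/\bar s-x)\bar s}.
\]
It follows that
$p\le\bar se^{-x\bar s}\le\bar se^{-\bar s/2}\le1-e^{-\bar s}$, that
is, $\phi(p)\le\bar s$.
Now \eqref{eq:ode} reads $j'(x)\le\bar s\,(1-j(x))$.
So $j$ is nonincreasing wherever it exceeds $1$, and it can never
exceed $1$.
In particular, $J(\nu)\le1=e\gP$.

\section{Proof of Lemma~\ref{lem:logconcave}}\label{app:logconcave}

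If $F$ is concentrated at $d$, then $\gP=1/(ed)$.
Since $\nu([d,\infty])\le h_\nu(d)/d$, we have, with $x=h_\nu(d)/d$,
\[
  J(\nu)=\nu([d,\infty])\,\phi(e^{-h_\nu(d)})\le x\,\phi(e^{-xd})\le\gR.
\]

Now let $F$ have a log-concave density $f$.
Such a density is bounded, so $\gP\le\sup f<\infty$.
By the approximation in Appendix~\ref{app:e}, it suffices to show that
a finitely supported $\nu$ of total mass $m>0$ satisfies
\begin{equation}\label{eq:goal}
  J(\nu)\le\sup_{0<x\le m}x\,\phi(\Lpl(x)).
\end{equation}
We first assume that $f$ is smooth and positive on $[0,\infty)$, with
$(\log f)''$ bounded between two negative constants.

Consider the compact convex set of measures of total mass at most $m$
that are supported on $\operatorname{supp}\nu\cup\{\infty\}$.
The functional $J$ is continuous on this set.
This includes the point $0$, because a measure $\mu$ in the set with
mass $z$ has $1-p_\mu(\infty)\ge cz$ for a fixed $c>0$, so that
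$J(\mu)\le z\log(1/(cz))$.
Let $\mu\ne0$ be a maximizer.
We show that $\mu=x\delta_\infty$ for some $x\le m$, which
gives~\eqref{eq:goal}.

Write $h=h_\mu$ and $p=p_\mu$, and define
\[
  w=\frac{p'}{1-p}=\frac{e^{-h}f}{1-p},\qquad
  V(s)=\int_{(s,\infty]}\frac{p(g)-p(s)}{1-p(g)}\,\mu(\dd g),\qquad
  D=\frac{f'}f+w+V.
\]
These functions are continuous and piecewise smooth, $w$ and $V$ are
bounded, $w>0$ and $V\ge0$.
Away from the atoms of $\mu$, we have $h'(s)=\mu((s,\infty])$ and
\[
  V+h'=(1-p)\int_{(s,\infty]}\frac{\mu(\dd g)}{1-p(g)},\qquad
  V'=-w\,(V+h'),\qquad
  w'=w\Bigl(\frac{f'}f-h'+w\Bigr).
\]
Combining these identities gives
\[
  \bigl((1-p)D\bigr)'=(1-p)\bigl[(\log f)''-2w\,(V+h')\bigr]<0.
\]
Moreover, $D(s)\to-\infty$ as $s\to\infty$.
Hence there is $s_0\in[0,\infty)$ such that $D>0$ on $(0,s_0)$ and
$D<0$ on $(s_0,\infty)$.

Put $x=h(s_0)/s_0$, or $x=h'(0+)$ if $s_0=0$.
Then $0<x\le m$.
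Since $h$ is concave and $h(0)=0$, the function $v(s)=xs-h(s)$ is
nonpositive on $[0,s_0]$ and nonnegative on $[s_0,\infty)$.
The measures $\mu_t=(1-t)\mu+tx\delta_\infty$, $0\le t\le1$, lie in
our compact set and satisfy $h_{\mu_t}=h+tv$.
Using $\phi(p(g))=\int_0^gw\,\dd s$ and Fubini's theorem, we obtain
\begin{align*}
  \frac{\dd}{\dd t}J(\mu_t)\Bigr|_{t=0}
  &=\int_0^\infty v'w\,\dd s
    -\int\frac{\mu(\dd g)}{1-p(g)}\int_0^gv\,p'\,\dd s\\
  &=\int_0^\infty w\,\bigl[v'-v\,(V+h')\bigr]\,\dd s
   =-\int_0^\infty v\,w\,D\,\dd s.
\end{align*}
The integration by parts in the last step has no boundary terms,
since $v(0)=0$ and $w$ has a Gaussian tail.
By the sign patterns of $v$ and $D$, the derivative is strictly
positive unless $v\equiv0$.
As $\mu$ is a maximizer, $v\equiv0$, and so $\mu=x\delta_\infty$.

For a general log-concave $f$, let $\varphi_n$ be the centered normal
density with variance $1/n$.
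Let $f_n$ be the probability density on $[0,\infty)$ proportional to
$e^{-s^2/n}(f*\varphi_n)(s)$.
The convolution $f*\varphi_n$ is log-concave, and
$e^{ns^2/2}(f*\varphi_n)(s)$ is log-convex because it is a mixture of
exponential functions.
Hence $-n-2/n\le(\log f_n)''\le-2/n$, and \eqref{eq:goal} holds for
$f_n$.
Since $f_n\to f$ in $L^1$, the left-hand side of \eqref{eq:goal}
converges, and the Laplace transforms $\Lpl_n$ converge to $\Lpl$
uniformly on $[0,\infty)$.
Also, $1-\Lpl_n(x)\ge cx$ on $(0,m]$ for some $c>0$ independent of
$n$.
Thus $x\phi(\Lpl_n(x))$ converges uniformly on $(0,m]$, and
\eqref{eq:goal} holds for $f$.

\end{document}
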